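# Quadratic Growth and the Number of Constraints in Smooth Convex Programming

Claude

*Autonomous unpublished manuscript*

Given a compact convex set $S$ of dimension $k\ge1$, we ask for the least number of convex $C^2$ functions whose maximum has $S$ as its set of minima and grows quadratically away from it. Suppose that $S$ is defined in its affine hull by finitely many convex $C^2$ inequalities with a Slater point. If no two active constraints are tangent, the answer is one plus a chromatic number attached to the normals of $S$. If $S$ is strictly convex, the number of inequalities can be reduced to the largest number that are active at one point. If the active gradients are linearly independent, four inequalities suffice when $k=3$, and $2k-1$ suffice when the faces of $S$ are points or segments. For $k\ge4$ there is no such bound once two-dimensional faces are allowed. For polytopes we also determine the least number when auxiliary variables may be used.

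*Keywords:* Convex programming, quadratic growth, multiple solutions, aggregation of constraints, chromatic number, extended formulations.

## 1. Introduction

Quadratic growth is a standard hypothesis in the stability theory of problems with non-isolated solutions. Consider

$$f(x):=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n,$$

where the $f_i$ are convex and $C^2$. Suppose that $f$ attains its minimum $c$ exactly on a compact set $S$. The *quadratic growth condition* is

$$\exists\beta>0:\quad f(x)\ge c+\beta\operatorname{dist}(x,S)^2\quad\text{for all } x \text{ near } S. \tag{QGC}$$

Bonnans and Ioffe [4] characterized (QGC) by second order conditions. They also noticed [4, Proposition 2.4] that it restricts the shape of $S$: a new function must become active at every point of the relative boundary. In particular, $m=1$ is possible only if $S$ is a point.

The purpose of this paper is to find how many functions a given solution set requires. We denote by $m(S)$ the least $m$ for which $S$ arises as above with (QGC), and set $m(S)=\infty$ if there is none. The question depends on having both $C^2$ data and growth of order two. The single convex function $\operatorname{dist}(\cdot,S)^2$ is $C^{1,1}$. For a polytope $\{x:a_i\cdot x\le b_i\}$, the single convex function $\sum_i\max(0,a_i\cdot x-b_i)^{2+\varepsilon}$ is $C^2$ and has growth of order $2+\varepsilon$.

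We know of no earlier work on $m(S)$. The closest results concern polynomial inequalities. By the theorem of Bröcker and Scheiderer [5, 16], a basic closed semialgebraic set in $\mathbb R^k$ needs at most $k(k+1)/2$ of them. Following work of Grötschel and Henk [11] and others, Averkov and Bröcker [2] proved that $k$ suffice for a $k$-dimensional polytope. They also proved that $\Delta+1$ suffice for a bounded basic closed set if at most $\Delta$ of the defining polynomials vanish at each of its points. These polynomials need not be convex or satisfy a constraint qualification. In convex geometry, Ghomi [9] constructed smooth convex bodies that meet the facets of a polytope in prescribed convex subsets of their relative interiors. We need smooth bodies that contain $S$, and this leads to different obstructions.

The main result (Theorem 2.3) identifies $m(S)-1$ with a chromatic number. It holds under a transversality assumption, which every polytope satisfies and which cannot be dropped. It follows that neither bound of [2] has an analogue for smooth convex inequalities with a Slater point, even for simple polytopes in $\mathbb R^4$. On the other hand, $\Delta$ such inequalities suffice for strictly convex sets (Theorem 2.4). For linearly independent active gradients, Theorem 2.5 determines the dimensions of $S$ and of its faces for which $m(S)$ is bounded.

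These theorems are stated in section 2 and proved in section 5. Section 3 treats polytopes with auxiliary variables. Section 4 contains the main tool, a method of cutting convex constraints into pieces and reassembling them without loss of convexity or smoothness. Section 6 gives the consequences for constrained programs.

## 2. Characterization of the least number of functions

Throughout, $S$ is a compact convex set of dimension $k\ge1$, and *smooth* means $C^2$. We identify $L:=\operatorname{aff}S$ with $\mathbb R^k$. Interiors, boundaries and normals are taken in $L$. By a *face* of $S$ we mean a set

$$F(u):=\operatorname*{argmax}_{x\in S}\ u\cdot x,\qquad \|u\|=1.$$

The set $S$ is *strictly convex* if all its faces are points.

A *description* of $S$ is a family of smooth convex functions $g_1,\dots,g_N$ on $L$ which are all negative at some common point and satisfy

$$S=\{x\in L: g_i(x)\le0,\ i=1,\dots,N\}.$$

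Let $\sigma(S)$ be the least size of a description, or $\infty$ if there is none. Given a description, set

$$\Sigma_i:=\{x\in S:g_i(x)=0\},\qquad \nu_i(x):=\nabla g_i(x)/\|\nabla g_i(x)\|\quad(x\in\Sigma_i).$$

The Slater condition makes $\nu_i$ well defined. The union of the $\Sigma_i$ is $\partial S$, and the active gradients generate the normal cone to $S$ (see [14]).

We shall use two elementary facts. The first follows by looking along rays from an interior point.

**(R)** Suppose that finitely many smooth convex functions are nonpositive on $S$ and negative at an interior point of $S$, and that every point of $\partial S$ is a zero of one of them. Then they form a description of $S$.

For the second, let $G$ be convex with $G(x_0)<0$, and write $t^+=\max(t,0)$. Moving from $x$ towards $x_0$ gives

$$\operatorname{dist}(x,\{G\le0\})\le |G(x_0)|^{-1}\,\|x-x_0\|\,G(x)^+. \tag{2.1}$$

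The next proposition is the known constancy of the gradient on a solution set. In the one after it, the lower bound is essentially contained in [4, Proposition 2.4]. We include the short proofs.

**Proposition 2.1.** (cf. [13], [4, Proposition 2.1]) *If $x\in\Sigma_i$, then*

$$F(\nu_i(x))=\{y\in\Sigma_i:\nabla g_i(y)=\nabla g_i(x)\}.$$

**Proof.** Let $p=\nabla g_i(x)$. Every $y\in\Sigma_i$ maximizes $z\mapsto\nabla g_i(y)\cdot z$ over $S$, which gives one inclusion. Conversely, if $y\in F(\nu_i(x))$, then $0\ge g_i(y)\ge p\cdot(y-x)=0$. Thus $y\in\Sigma_i$, and $y$ minimizes the nonnegative function $z\mapsto g_i(z)-p\cdot(z-x)$ over $L$. Hence $\nabla g_i(y)=p$. $\square$

**Proposition 2.2.** $m(S)=\sigma(S)+1$.

**Proof.** Suppose that $f_1,\dots,f_m$ give the solution set $S$ with (QGC). Fix $x_0\in\operatorname{int}S$ and let $I=\{i:f_i(x_0)=c\}$, which is nonempty. For $i\in I$, the function $f_i$ attains its maximum over $S$ at $x_0$, so it is constant on $S$. The first and second derivatives of $f_i|_L$ therefore vanish on $\operatorname{int}S$, and by continuity on $S$.

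Let $d$ be a unit normal at $x\in\partial S$. For $t>0$ we have $\operatorname{dist}(x+td,S)=t$, while $f_i(x+td)=c+o(t^2)$ for $i\in I$. So (QGC) forces $f_j(x)=c$ for some $j\notin I$. By (R), the functions $f_j-c$, $j\notin I$, describe $S$. Hence $\sigma(S)\le m-1$.

Conversely, take a description of size $N$. Let $G=\max_i g_i$ and let $\pi$ be the orthogonal projection onto $L$. Then

$$f(x)=\operatorname{dist}(x,L)^2+G(\pi x)^+ \tag{2.2}$$

is a maximum of $N+1$ smooth convex functions. Its set of minima is $S$, and it satisfies (QGC) by (2.1). $\square$

We now define the chromatic number. The points of $\partial S$ with a unique unit normal are dense in $\partial S$ (apply [14, Theorem 25.5] to a gauge of $S$). Let $E$ be the closure of the set of normals at these points. Two distinct vectors $u,u'\in E$ are *adjacent* if $F(u)\cap F(u')\ne\emptyset$. Let $\chi(S)$ be the least number of **closed** subsets of $E$ that cover $E$, none of which contains an adjacent pair. This number depends only on $S$.

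A description is *transversal* if $\nu_i(x)\ne\nu_l(x)$ whenever $i\ne l$ and $x\in\Sigma_i\cap\Sigma_l$. This is weaker than the condition

$$\text{at each } x\in S \text{ the active gradients are linearly independent.} \tag{LI}$$

**Theorem 2.3.** *We always have $\sigma(S)\ge\chi(S)$. If $S$ has a transversal description, of any size, then*

$$m(S)-1=\sigma(S)=\chi(S).$$

*In particular, if $S$ is a polytope, then $m(S)-1$ is the least number of colours needed to colour its facets so that facets with a common point have different colours.*

The last assertion follows because the facet inequalities form a transversal description and $E$ is the set of facet normals. Thus a polygon requires three functions if it has an even number of sides, and four otherwise. The $k$-dimensional cross-polytope requires $2^{k-1}+1$. Colourings of the facets of simple polytopes are studied in [12].

The combinatorial obstruction disappears when the boundary contains no segments.

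**Theorem 2.4.** *Let $S$ be strictly convex, and let $\Delta$ be the largest number of constraints active at one point of $S$ in some description, transversal or not. Then $\sigma(S)\le\Delta$. If this description satisfies* (LI), *then $\sigma(S)=\Delta\le k$.*

For instance, a Reuleaux triangle is described by two smooth convex inequalities, whereas a triangle needs three.

**Theorem 2.5.** *The following statements hold for sets that have a description satisfying* (LI).

(i) *If $k=2$, then $\sigma(S)\le3$. If $k=3$, then $\sigma(S)\le4$.*

(ii) *If every face is a point or a segment, then $\sigma(S)\le2k-1$.*

(iii) *For all $N>k\ge4$ there is such a set of dimension $k$, with faces of dimension at most two, for which $\sigma(S)=N$.*

Consequently, among $k$-dimensional sets with (LI) whose faces have dimension at most $d$, the number $m(S)$ is bounded if and only if $k\le3$ or $d\le1$. Simplices attain the bounds in (i). We do not know the best bound in (ii).

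The proof of (i) uses the four colour theorem [1], and (i) implies that theorem in turn. Indeed, by Steinitz's theorem every plane triangulation with at least four vertices is the graph of facets of a simple 3-polytope, to which Theorem 2.3 applies.

We end this section by showing that transversality cannot be omitted from Theorem 2.3.

**Example 2.6.** Let $N\ge3$ and $a_i=(\cos\frac{\pi i}{N},\sin\frac{\pi i}{N},0)$. Define $S\subset\mathbb R^3$ by

$$g_i(x)=\|x\|^2+(a_i\cdot x)^2-1\le0,\qquad i=1,\dots,N.$$

This set is strictly convex. Its boundary consists of $2N$ closed lunes joining the poles $(0,0,\pm1)$, and each lune lies on one of the ellipsoids. Non-consecutive lunes meet only at the poles, where the normal is unique. Colouring the lunes, and with them their normals, alternately shows that $\chi(S)=2$.

Now let $h_1,\dots,h_q$ be any description. Its zero sets form a finite closed cover of $\partial S$, so every nonempty open subset of $\partial S$ contains a smaller one on which some $h_j$ vanishes. Hence for each $i$ there is a $j$ such that the surfaces $g_i=0$ and $h_j=0$ coincide on open pieces accumulating at $(0,0,1)$. By continuity they have the same second fundamental form there, namely $\|d\|^2+(a_i\cdot d)^2$. These $N$ forms are distinct, so $\sigma(S)=N$.

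## 3. Problems with auxiliary variables

Let $P$ be a polytope of positive dimension. Denote by $\hat m(P)$ the minimum of $m(S)$ over all compact convex sets $S$, of any dimension, that have $P$ as an affine image.

Let $\ell_a\ge0$ be the facet inequalities of $P$. The *slack matrix* is $M=(\ell_a(v))$, with one column for each vertex $v$. Yannakakis [18] proved that the least number $\operatorname{xc}(P)$ of linear inequalities in an extended formulation of $P$ equals the least number of nonnegative rank one matrices with sum $M$. A version for conic programs is given in [10]. We follow the same scheme.

Call a nonnegative matrix *elementary* if any two rows that vanish in a common column are linearly dependent. Let $\rho(M)$ be the least number of elementary matrices with sum $M$. A colouring of the facets gives such a decomposition, in which each row is placed whole in one summand.

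**Theorem 3.1.** $\hat m(P)=1+\rho(M)$.

**Proof.** By Proposition 2.2 we may count the functions in a description. Let $g_1,\dots,g_q$ describe $S$, and let $T(S)=P$ with $T$ affine. Choose $z_v\in S$ with $Tz_v=v$, and choose a minimizer $z_a$ of $\ell_a\circ T$ over $S$. There are multipliers $\lambda_{aj}\ge0$, vanishing unless $z_a\in\Sigma_j$, such that

$$\ell_a(Tz)=\sum_j\lambda_{aj}\nabla g_j(z_a)\cdot(z_a-z),\qquad z\in L.$$

Hence $M=\sum_jM^j$, where $M^j_{av}=\lambda_{aj}\nabla g_j(z_a)\cdot(z_a-z_v)\ge0$.

Suppose that row $a$ of $M^j$ is nonzero and vanishes at $v$. Then $z_v\in F(\nu_j(z_a))$. By Proposition 2.1 this row is a multiple of $\big(\nabla g_j(z_v)\cdot(z_v-z_w)\big)_w$, which does not depend on $a$. So $M^j$ is elementary, and $\rho(M)\le q$.

Conversely, let $M=M^1+\dots+M^q$ with nonzero elementary summands. Choose one row $s_\alpha$ from each proportionality class of nonzero rows of $M^j$, and index these rows by $\alpha\in A_j$, the sets $A_j$ being disjoint. Then

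$$\ell_a(v)=\sum_\alpha\lambda_{a\alpha}s_\alpha(v),$$

where $\lambda_{a\alpha}\ge0$ and each $\alpha$ has at least one positive coefficient. Let $K$ be the convex hull of the points $(x,y)=(v,(s_\alpha(v))_\alpha)$. On $\operatorname{aff}K$ we have $x\in\operatorname{aff}P$ and

$$\ell_a(x)=\sum_\alpha\lambda_{a\alpha}y_\alpha. \tag{3.1}$$

Since $M^j$ is elementary, no two of the functions $-y_\alpha$, $\alpha\in A_j$, vanish at the same point of $K$. Lemma 4.2 below merges them into one smooth convex function $h_j\ge\max_{\alpha\in A_j}(-y_\alpha)$. This function is nonpositive on $K$. It is negative at the average of the generating points, where all $y_\alpha$ are positive.

The set $S=\{z\in\operatorname{aff}K:h_j(z)\le0,\ j=1,\dots,q\}$ contains $K$, and $y\ge0$ on it. By (3.1), it is compact and projects onto $P$. Finally, $\sigma(S)\le q$. $\square$

**Corollary 3.2.** *If every two facets of $P$ meet, then $\hat m(P)=1+\operatorname{xc}(P)$. In particular, $\hat m(P)=2^{\Omega(n)}$ for the perfect matching polytope of the complete graph on an even number $n\ge4$ of nodes.*

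**Proof.** Any two rows of $M$ have a common zero, and so do the same rows of every nonnegative summand. A nonzero summand is therefore elementary exactly when it has rank one.

The facets of the perfect matching polytope come from the inequalities $x_e\ge0$ and $x(\delta(U))\ge1$, where $|U|$ is odd, $3\le|U|\le n-3$, and $\delta(U)$ is the cut of $U$ [7]. Any two of these are tight at a common perfect matching.

- For two edges, one of three disjoint perfect matchings avoids both.
- For an edge $ab$ and a set $U$, we may assume $a\in U$. Match $a$ to a node outside $U$ other than $b$, and complete the matching inside $U$ and inside its complement.
- Two odd sets $U,W$ divide the nodes into four parts. Exactly two parts are odd, and both cuts separate them. Join these two parts by one edge and complete the matching inside the parts.

The bound now follows from Rothvoss's theorem that $\operatorname{xc}(P)=2^{\Omega(n)}$ [15]. $\square$

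Linearization at a single vertex would not give this bound, since the tangent cones of the perfect matching polytope have extended formulations of size $O(n^3)$ [17].

## 4. Splitting and merging constraints

Fix a description $g_1,\dots,g_N$ of $S$. A subset $X$ of $\Sigma_i$ is *saturated* if it is closed and contains $F(\nu_i(x))$ for each $x\in X$. All our upper bounds on $\sigma(S)$ come from the following result.

**Theorem 4.1.** *For $1\le i\le N$ and $1\le j\le q$, let $X_{ij}$ be a saturated, possibly empty, subset of $\Sigma_i$. Assume that these sets cover $\partial S$, and that $X_{1j},\dots,X_{Nj}$ are pairwise disjoint for each $j$. Then $S$ has a description $h_1,\dots,h_q$ with*

$$\{x\in S:h_j(x)=0\}=\bigcup_iX_{ij}.$$

*If the $g_i$ are $C^r$, $2\le r\le\infty$, the $h_j$ can be taken $C^r$.*

For merging we use the standard regularized maximum (see [6, Lemma I.5.18], and [3] for convex functions). Let $\omega$ be an even $C^\infty$ probability density supported in $[-1,1]$. For $\eta>0$ set

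$$\mu_\eta(t_1,\dots,t_p):=\int\max_i(t_i+\eta s_i)\prod_i\omega(s_i)\,ds.$$

This function is convex, nondecreasing in each variable, and $C^\infty$. It lies between $\max_i t_i$ and $\max_i t_i+\eta$. It equals $t_i$ whenever $t_i\ge t_l+2\eta$ for all $l\ne i$.

**Lemma 4.2.** *Let $\gamma_1,\dots,\gamma_p$ be convex $C^r$ functions that are nonpositive on a compact set $K$, and assume that no two of them vanish at the same point of $K$. Then there is a convex $C^r$ function $h\ge\max_i\gamma_i$ which is nonpositive on $K$ and has the same zeros in $K$ as $\max_i\gamma_i$.*

**Proof.** We may assume $p\ge2$. The second largest of the $\gamma_i$ is continuous and negative on $K$, hence at most $-4\eta$ for some $\eta>0$. Set $h=\mu_\eta(\gamma_1,\dots,\gamma_p)$. At points of $K$ where $\max_i\gamma_i\ge-2\eta$, we have $h=\max_i\gamma_i$. At the other points of $K$, we have $h<-\eta$. $\square$

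**Proof of Theorem 4.1.** The main task is to lower a constraint so that it stays active only on a prescribed set. Subtracting a bump function may destroy convexity, because the Hessian may be singular. Instead we add a bump function to the conjugate, and write out the result in the original variables. Fix $i,j$ and put $g=g_i$, $X=X_{ij}$.

*Step 1. We may assume that $\nabla^2g$ is bounded.* Suppose that $\|x\|<R$ on $S$, and let $w(x)=a(\|x\|^2-(R+1)^2)$. For large $a$ we have $w\le g-2$ when $\|x\|\le R$, and $w\ge g+2$ when $R+2\le\|x\|\le R+3$. Replace $g$ by the function equal to $\mu_1(g,w)$ for $\|x\|<R+3$ and to $w$ for $\|x\|>R+2$. The two definitions agree on the overlap. The new function is convex and $C^r$, has bounded Hessian, and equals $g$ near $S$.

*Step 2. Construction of the lowered constraint.* Let $A=\nabla g(X)$, a compact set. Take a $C^\infty$ function $\psi\ge0$ whose zero set is $A$ and which is constant outside a ball. Choose $\varepsilon>0$ with

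$$\varepsilon\,\sup\|\nabla^2\psi\|\,\sup\|\nabla^2g\|\le\tfrac12.$$

The map $\Phi(x):=x+\varepsilon\nabla\psi(\nabla g(x))$ differs from the identity by a contraction, so it is a $C^{r-1}$ diffeomorphism of $\mathbb R^k$. Writing $p=\nabla g(x)$, define $\tilde g$ by

$$\tilde g(\Phi(x)):=g(x)+\varepsilon\,p\cdot\nabla\psi(p)-\varepsilon\psi(p). \tag{4.1}$$

The differential of the right-hand side is $p\cdot dx+\varepsilon\,p\cdot d(\nabla\psi(p))=p\cdot d\Phi$. Therefore

$$\nabla\tilde g=\nabla g\circ\Phi^{-1}, \tag{4.2}$$

and $\tilde g$ is $C^r$.

Put $H=\nabla^2g(x)$ and $\Psi=\nabla^2\psi(p)$. Every vector $d$ has the form $d=e+\varepsilon\Psi He$, and then (4.2) gives $\nabla^2\tilde g(\Phi(x))\,d=He$. Since $\|He\|^2\le\|H\|\,e\cdot He$, we obtain

$$d\cdot\nabla^2\tilde g(\Phi(x))\,d=e\cdot He+\varepsilon\,He\cdot\Psi He\ge\tfrac12\,e\cdot He\ge0.$$

Thus $\tilde g$ is convex.

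*Step 3. The active set of $\tilde g$.* For $y=\Phi(x)$, formula (4.1) and the convexity of $g$ give

$$\tilde g(y)=g(x)+p\cdot(y-x)-\varepsilon\psi(p)\le g(y)-\varepsilon\psi(p).$$

So $\tilde g\le g$. If $\tilde g(y)=g(y)$, then $\psi(p)=0$. Hence $\nabla\psi(p)=0$, $y=x$ and $\nabla g(y)\in A$. Conversely, if $\nabla g(y)\in A$, then $\Phi(y)=y$ and $\tilde g(y)=g(y)$.

It follows that $\tilde g\le0$ on $S$, and that its zeros in $S$ are the points $y\in\Sigma_i$ with $\nabla g(y)\in\nabla g(X)$. By Proposition 2.1 and saturation, these are exactly the points of $X$.

*Step 4. Conclusion.* Let $\tilde g_{ij}$ be the function obtained from $g_i$ and $X_{ij}$. For fixed $j$, apply Lemma 4.2 to $\tilde g_{1j},\dots,\tilde g_{Nj}$ with $K=S$. We obtain a convex $C^r$ function $h_j$, nonpositive on $S$, whose zero set in $S$ is $\bigcup_iX_{ij}\subset\partial S$. These zero sets cover $\partial S$, so (R) applies. $\square$

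## 5. Proofs of Theorems 2.3–2.5

**Proof of Theorem 2.3.** Take any description. The compact sets $\nu_i(\Sigma_i)$ contain the normals at all points with a unique normal, so they cover $E$. If $u\in\nu_i(\Sigma_i)$, then $F(u)\subset\Sigma_i$ and $\nu_i=u$ on $F(u)$, by Proposition 2.1. Distinct elements of $\nu_i(\Sigma_i)$ therefore have disjoint faces. Hence $\chi(S)\le\sigma(S)$.

Now let the description be transversal, and let $E_1,\dots,E_q$ be a closed cover of $E$ without adjacent pairs. The sets

$$X_{ij}:=\{x\in\Sigma_i:\nu_i(x)\in E_j\}$$

are saturated by Proposition 2.1. If $x\in X_{ij}\cap X_{lj}$ with $i\ne l$, then $\nu_i(x)$ and $\nu_l(x)$ are distinct elements of $E_j$ whose faces both contain $x$. This is impossible. The union of the $X_{ij}$ is closed and contains every point with a unique normal, so it is $\partial S$. Theorem 4.1 gives $\sigma(S)\le q$, and Proposition 2.2 completes the proof. $\square$

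**Proof of Theorem 2.4.** By compactness there is $\eta>0$ such that, at each $x\in S$, at most $\Delta$ of the numbers $g_i(x)$ exceed $-\eta$. Set

$$b_i:=(1+g_i/\eta)^+,\qquad B_i:=b_1+\dots+b_i+\frac iN.$$

On $S$ we have $0\le b_i\le1$ and $\sum_i b_i\le\Delta$. On $\Sigma_i$ we have $b_i=1$, hence $1\le B_i\le\Delta+1$. Thus $\Sigma_i$ is covered by the closed sets

$$X_{ij}:=\{x\in\Sigma_i: j\le B_i(x)\le j+1\},\qquad j=1,\dots,\Delta.$$

They are saturated because all faces are points. If $i<l$ and $x\in\Sigma_i\cap\Sigma_l$, then

$$B_l(x)-B_i(x)\ge b_l(x)+1/N>1.$$

So $X_{ij}\cap X_{lj}=\emptyset$, and Theorem 4.1 gives $\sigma(S)\le\Delta$.

Under (LI), some normal cone to $S$ has dimension $\Delta$. Every description must supply at least $\Delta$ generators of this cone. $\square$

**Proof of Theorem 2.5.** (i) By (LI), near a boundary point the active functions $-g_i$ are part of a coordinate system. In these coordinates $S$ is given by $y_1,\dots,y_p\ge0$, and the active sets $\Sigma_i$ are the coordinate faces. So each $\Sigma_i$ is compact and locally connected, and it has finitely many components. Call them *regions*. They are saturated, because faces are connected.

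The local model gives two further facts. The points of a region at which only one constraint is active form a connected open subset of $\partial S$. Also, two regions that meet share a point at which exactly two constraints are active.

If $k=2$, the regions are arcs in cyclic order, or there is only one region. Their intersection graph can then be coloured with three colours. If $k=3$, they form a map on the sphere $\partial S$. Choose an inner point of each region, and join the points of neighbouring regions by non-crossing arcs through common points with two active constraints. This shows that the intersection graph is planar, so four colours suffice [1].

In both cases, let $X_{ij}$ be the union of the components of $\Sigma_i$ that have colour $j$, and apply Theorem 4.1.

(ii) We colour the sets $\Sigma_i$ greedily, one after another. Closed colour classes may have to overlap, and we control the overlaps by a general position argument of the kind used in dimension theory.

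For an integer $s$, call a set $Z$ *$s$-null* if its Hausdorff measure $\mathcal H^s(Z)$ is zero when $s\ge1$, and if $Z=\emptyset$ when $s\le0$. Eilenberg's inequality [8, 2.10.25] has the following consequence.

**(N)** If $Z\subset\mathbb R^k$ is $s$-null and $\Theta:Z\to\mathbb R^p$ is Lipschitz, then $\Theta^{-1}(\tau)$ is $(s-p)$-null for almost every $\tau\in\mathbb R^p$.

Let $q=2k-1$. For $i=1,\dots,N$ in turn we construct saturated sets $X_{i1},\dots,X_{iq}$ covering $\Sigma_i$. Before step $i$, write

$$Y_j=\bigcup_{l<i}X_{lj},\qquad Y_Q=\bigcap_{j\in Q}Y_j,\qquad \Sigma_J=\bigcap_{l\in J}\Sigma_l,$$

with $Y_\emptyset=S$. We shall make $X_{ij}$ disjoint from $Y_j$, and maintain the property

$$\Sigma_J\cap Y_Q\ \text{ is }\ (k+1-|J|-|Q|)\text{-null} \tag{5.1}$$

for all nonempty $J\subset\{i,\dots,N\}$ and all $Q\subset\{1,\dots,q\}$. This holds for $i=1$. Indeed, the $Y_j$ are then empty, and by (LI) the set $\Sigma_J$ is empty or lies in a submanifold of dimension $k-|J|$.

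Assume (5.1) before step $i$. Taking $J=\{i\}$, we see that each point of $\Sigma_i$ belongs to at most $k-1$ of the $Y_j$. Each $Y_j$ is a union of faces, so if it meets a segment in $S$, it contains an endpoint of that segment. Consequently, for $x\in\Sigma_i$, the face $F(\nu_i(x))$ meets at most $2k-2$ of the sets $Y_j$.

On $\Sigma_i$ define the Lipschitz functions

$$\phi_j(x):=\operatorname{dist}\big(\nabla g_i(x),\,\nabla g_i(\Sigma_i\cap Y_j)\big),$$

with $\phi_j=1$ if $\Sigma_i\cap Y_j$ is empty. By Proposition 2.1, $\phi_j(x)=0$ exactly when $F(\nu_i(x))$ meets $Y_j$. Since $q>2k-2$, compactness gives $\delta>0$ with $\max_j\phi_j\ge\delta$ on $\Sigma_i$. For $t\in(0,\delta)^q$ set

$$X_{ij}:=\{x\in\Sigma_i:\phi_j(x)+t_j=\max_l(\phi_l(x)+t_l)\}.$$

These sets are saturated and cover $\Sigma_i$. Moreover $X_{ij}\cap Y_j=\emptyset$, because $\phi_j+t_j<\delta$ on $\Sigma_i\cap Y_j$.

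It remains to choose $t$ so that (5.1) persists. Let $\emptyset\ne J\subset\{i+1,\dots,N\}$. The set $\Sigma_J\cap\bigcap_{j\in Q}(Y_j\cup X_{ij})$ is the union, over $R\subset Q$, of the sets

$$W_R=\Sigma_J\cap Y_{Q\setminus R}\cap\bigcap_{j\in R}X_{ij}.$$

For $R=\emptyset$, property (5.1) applies directly. Otherwise fix $j_0\in R$. The set $Z=\Sigma_{J\cup\{i\}}\cap Y_{Q\setminus R}$ is $(k-|J|-|Q|+|R|)$-null by (5.1). The set $W_R$ lies in the subset of $Z$ given by the $|R|-1$ equations

$$\phi_j-\phi_{j_0}=t_{j_0}-t_j,\qquad j\in R\setminus\{j_0\}.$$

By (N), $W_R$ is $(k+1-|J|-|Q|)$-null for almost every $t$. There are finitely many triples $(J,Q,R)$, so one $t$ works for all of them. This completes the induction, and Theorem 4.1 gives $\sigma(S)\le2k-1$.

(iii) We bend the facets of a dual cyclic polytope. Let $L$ be the $k$-dimensional affine space of polynomials $p(t)=\sum_{a=0}^kp_at^a$ with $\sum_{i=1}^Np(i)=1$. For $\varepsilon\ge0$, define $S_\varepsilon\subset L$ by

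$$g_i(p):=-p(i)+\varepsilon\Big(p'(i)^2+\sum_{a=5}^kp_a^2\Big)\le0,\qquad i=1,\dots,N.$$

The constant polynomial $1/N$ is a Slater point. We have $S_\varepsilon\subset S_0$, and $S_0$ is compact because $N>k$.

At a point $p\in S_0$ at most $k$ constraints are active, since $p\neq0$. The corresponding evaluation functionals are linearly independent. The functional defining $L$ is not in their span, since it does not vanish at $p$. So (LI) holds for $\varepsilon=0$, and by compactness for all small $\varepsilon>0$.

Fix such an $\varepsilon>0$. A constraint $g_i$ that is active at a relative interior point of a face vanishes on the whole face. Then $p'(i),p_5,\dots,p_k$, and hence $p(i)$, are constant on that face. Its directions are therefore polynomials of degree at most four, with a double root at $i$, whose values at $1,\dots,N$ have sum zero. These form a two-dimensional space.

Let $p_{il}\in L$ be the positive multiple of $(t-i)^2(t-l)^2$. For small $\varepsilon$, all these points belong to $S_\varepsilon$, and the active indices at $p_{il}$ are exactly $i$ and $l$. Let $u_i$ be the outer unit normal of the half-space $p(i)\ge0$. It is the unique normal at $p_{ii}$, so $u_i\in E$. For $i\neq l$ we have

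$$p_{ii}\in F(u_i)\setminus F(u_l),\qquad p_{il}\in F(u_i)\cap F(u_l).$$

Thus $u_1,\dots,u_N$ are distinct and pairwise adjacent, and Theorem 2.3 gives $\sigma(S_\varepsilon)=N$. The same argument applies to the simple polytope $S_0$. $\square$

## 6. Constrained optimization

Consider the program

$$\min f_0(x)\quad\text{subject to}\quad f_j(x)\le0,\ j=1,\dots,q, \tag{P}$$

with smooth convex data on $\mathbb R^n$ and optimal value zero. Two notions of growth are distinguished for it in [4]. They lead to the same count when the second is combined with the Slater condition.

**Theorem 6.1.** *Let $S\subset\mathbb R^n$ be a compact convex set of positive dimension, and let $q\ge1$. The following properties are equivalent.*

(i) *$S$ is the solution set of a program* (P) *in which $f=\max_{0\le j\le q}f_j$ satisfies* (QGC).

(ii) *$S$ is the solution set of a program* (P) *with a Slater point in which, for some $\beta>0$, $f_0(x)\ge\beta\operatorname{dist}(x,S)^2$ at all feasible $x$ near $S$.*

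(iii) *$q\ge\sigma(S)$.*

*If $S$ has a transversal description, they are also equivalent to $q\ge\chi(S)$.*

**Proof.** The function $f$ is nonnegative and vanishes exactly on $S$. So (i) implies (iii) by Proposition 2.2.

Given (iii), take a description of size $q$, repeating a function if necessary. With $\pi$ as in (2.2), the data $f_0=\operatorname{dist}(\cdot,L)^2$ and $f_j=g_j\circ\pi$ satisfy (ii).

To derive (i) from (ii) we argue as in [4, section 6]. By (2.1), each $x$ near $S$ has a feasible point $y$ with $\|x-y\|\le Cf(x)$. Since $f_0$ is locally Lipschitz,

$$\beta\operatorname{dist}(y,S)^2\le f_0(y)\le C'f(x).$$

Hence $\operatorname{dist}(x,S)^2\le2\operatorname{dist}(y,S)^2+2C^2f(x)^2\le C''f(x)$ near $S$. The last assertion is Theorem 2.3. $\square$

The results can also be applied to the feasible set of a given program.

**Corollary 6.2.** *Suppose that* (P) *has a compact feasible set and a Slater point. Its constraints can be replaced by $s$ smooth convex constraints, with the same feasible set and with a Slater point, in each of the following cases:*

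(a) *the constraint functions are strictly convex, and at most $s$ of them are active at each feasible point;*

(b) *the constraint functions are strictly convex, the active gradients are linearly independent at each feasible point, and $s=n$;*

(c) *$n=3$, the active gradients are linearly independent at each feasible point, and $s=4$.*

**Proof.** On each face of the feasible set some constraint vanishes identically. Strictly convex constraint functions therefore give a strictly convex set. Apply Theorem 2.4 in cases (a) and (b), and Theorem 2.5(i) in case (c). $\square$

The new constraints do not depend on the cost function. They are in general not analytic, and we do not assert that they satisfy (LI).
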